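# DISTANCE BETWEEN THE PROJECTIVE SCALING ITERATES AND TRAJECTORIES FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We compare the optimal solution selected by Karmarkar's algorithm, run with a fixed radius $\alpha\le 1/3$, with the limit of the projective scaling trajectory through the same starting point. The linear program has $n$ variables, real data and optimal value zero, and it may be degenerate. We show that, in Hilbert's projective metric, the two limits are at distance at most $\alpha 2^{n^{O(1)}}$, whatever the data and the starting point. The same bound holds between every iterate and the trajectory. For $\alpha\le 1/(16\sqrt n)$ it improves to $O(\alpha n^5R)$, where $R$ is the number of vertices. The worst-case distance between the limits is $\alpha2^{\Theta(n)}$ for $\alpha\le n^{-3}$, and at least $\alpha 2^{\Omega(n^{1/7})}$ for every $\alpha\le1/3$. In the examples, the trajectory ends at the midpoint of an optimal edge, while for fixed $\alpha$ the algorithm ends within $\exp(-2^{\Omega(n^{1/7})})$ of an endpoint.

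**1. Introduction.** Let $A$ be a real matrix with $n$ columns, let $c\in\mathbf R^n$, and let $e=(1,\dots,1)^T$. We study the problem

$$\text{(P)}\qquad \min\{c^Tw \mid Aw=0,\ e^Tw=1,\ w\ge0\}$$

when it has a positive feasible solution and optimal value $0$. Karmarkar's algorithm [8] solves (P) by taking finite steps along a vector field, whose integral curves are the projective scaling trajectories. Bayer and Lagarias [4] and Megiddo and Shub [9] studied the geometry of these curves. Monteiro [10], building on Adler and Monteiro [1], proved that each of them converges to a relative interior point $w^*$ of the optimal face, and he determined $w^*$ in terms of the starting point.

We ask how much this formula says about the point $\hat w$ to which the algorithm converges. There are two issues. The first is whether the distance from $\hat w$ to $w^*$ can be bounded independently of the data. Every step commits an error, errors along the optimal face are never corrected, and an ill-conditioned problem can take arbitrarily many steps to reach its asymptotic regime. The second issue is how large such a bound has to be.

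The earlier comparisons known to us are qualitative. Tsuchiya [12] and Tsuchiya and Muramatsu [13] proved convergence of affine scaling iterates on degenerate problems, and Muramatsu and Tsuchiya [11] carried this analysis over to a long-step projective algorithm. Vanderbei [14] gave a semi-infinite problem on which the affine scaling trajectories reach the optimum but the iterates need not. Gunasekar, Lee, Soudry and Srebro [6] showed by example that finite steps change the solution selected by a natural gradient flow. We know of no earlier data-independent bound on the distance between $\hat w$ and $w^*$, and of no superpolynomial lower bound.

Let $\mathcal E(n,\alpha)$ be the supremum of this distance over all such problems with at most $n$ variables and all positive starting points. The metric and the radius $\alpha$ are defined in §2. We prove that, for large $n$ and with absolute constants,

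$$\mathcal E(n,\alpha)=\alpha\,2^{\Theta(n)}\quad(\alpha\le n^{-3}),\qquad\qquad \mathcal E(n,\alpha)=\alpha\,2^{n^{\Theta(1)}}\quad(\alpha\le1/3).$$

The second range contains Karmarkar's own step. As in [10], we work with the homogeneous problem obtained by dropping $e^Tw=1$. Homogeneity is essential: for general affine scaling there is no bound independent of the starting point, even on one fixed problem (Observation 3.1).

Several tools come from other work. Allamigeon, Dadush, Loho, Natura and Végh [3] divide the central path into at most exponentially many pieces, on which each variable is roughly constant or roughly proportional to the gap, and follow singular values along these pieces. We adapt both ideas to iterates that are not known in advance to be near any path. We also use the local potential functions of [12, 13]. Our example is built from the reflections of Ben-Tal and Nemirovski [5] and Kaibel and Pashkovich [7], with widely separated scales as in Allamigeon, Benchimol, Gaubert and Joswig [2]. Paths with exponentially many turns are known from [2]. The additional difficulty here is to make the errors committed at the turns add up without disturbing the later turns.

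In §2 we give the definitions and an identity for the error of one step. In §3 we prove the upper bound for short steps, and in §4 we extend it to all $\alpha\le1/3$. The lower bound is proved in §5.

**2. Related results.** Products, powers and logarithms of vectors are taken componentwise, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute. Let

$$K=\{x\ge0\mid Ax=0\},\qquad K_I=\{x\in K\mid x>0\},\qquad F=\{x\in K\mid c^Tx=0\}.$$

ASSUMPTION 2.1. (a) $K_I\neq\emptyset$. (b) *The optimal value of* (P) *is* $0$. (c) $F\ne K$.

This assumption is in force throughout, and it implies $c^Tx>0$ on $K_I$. Let $V$ be the vertex set of (P). It generates $K$, and $R=|V|\le2^n$.

For $x,x'\in K$ with a common support $B$, and for $v$ vanishing outside $B$, put

$$\rho(x,x')=\max_{i,j\in B}\ln\frac{x_ix_j'}{x_i'x_j},\qquad \sigma_x(v)=\sum_{j\in B}\frac{v_j}{x_j}.$$

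Thus $\rho$ is Hilbert's projective metric of the orthant. The form $\sigma_x$ determines $x$. Indeed, if $\sigma_x$ and $\sigma_{x'}$ agree at $x$ and at $x'$, then $\sum_B(x_j/x_j'+x_j'/x_j)=2|B|$, so $x=x'$.

For $x\in K_I$, let $p=p(x)$ be the orthogonal projection of $Xc$ onto $\ker AX$. Then

$$(x^{-1}v)^Tp=c^Tv\qquad\text{whenever }Av=0.\tag{2.1}$$

Taking $v=x$ and $v=x(\|p\|_\infty e-p)\in K$, and using only that $c$ is nonnegative on $K$, we get

$$\|p\|^2\le\|p\|_\infty\, e^Tp,\qquad \|p\|\le e^Tp=c^Tx.\tag{2.2}$$

The next result is contained in Proposition 2.3, Corollary 3.1 and Theorem 3.3(a) of [10]. The assertion about radial projection is due to Bayer and Lagarias [4].

PROPOSITION 2.1. *Let $c$ be any objective that is nonnegative on $K$, and let $x^0\in K_I$. The solution of $\dot x=-xp(x)$, $x(0)=x^0$, exists in $K_I$ for all $t\ge0$ and satisfies*

$$\sigma_{x(t)}(v)=\sigma_{x^0}(v)+t\,c^Tv\qquad(v\in K).$$

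*It converges to a relative interior point $x^*$ of $F$. Its radial projection $w(t)=x(t)/e^Tx(t)$ traces a projective scaling trajectory.*

Under Assumption 2.1 we have $x^*\neq0$ and $w^*=x^*/e^Tx^*$. The following lemma converts estimates for $\sigma_x$ into estimates for $x$.

LEMMA 2.1. *Let $x,x'\in K_I$ satisfy $\sigma_x\le\sigma_{x'}\le\exp(D)\,\sigma_x$ on $K$. Then $\|\ln x-\ln x'\|\le nD$, and hence $\rho(x,x')\le2nD$.*

PROOF. Apply Proposition 2.1 with starting point $x$ and objective $g=(x')^{-1}-x^{-1}$. Then $x(1)=x'$. Put $\gamma=\exp(D)-1$. For $v\in K$ we have $g^Tv\le\gamma\sigma_{x(t)}(v)/(1+\gamma t)$. By (2.2), the speed of $\ln x(t)$ is at most $g^Tx(t)\le n\gamma/(1+\gamma t)$. The integral of this bound over $[0,1]$ is $nD$. □

We now describe the algorithm. Let $\bar p=e^Tp/n$ and $\hat p=p-\bar pe$. Applying (2.1) to an optimal solution shows that some $p_j\le0$. Hence $\|\hat p\|\ge\bar p>0$. Karmarkar's step of *radius* $\alpha$ replaces $w$ by the normalization of $w(e-\alpha\hat p/\|\hat p\|)$. We always assume $0<\alpha\le1/3$. A step of one quarter of the inscribed radius, as in [8], has $\alpha=\frac14\sqrt{n/(n-1)}$, which is admissible for $n\ge3$.

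Starting from any positive multiple $x^0$ of $w^0$, define

$$x^{k+1}=x^k(e-d^k),\qquad d^k=h_kp(x^k),\qquad h_k=\frac{\alpha}{\|\hat p\|+\alpha\bar p}.$$

The vector $e-d^k$ is a positive multiple of $e-\alpha\hat p/\|\hat p\|$, so the iterates of the algorithm are $w^k=x^k/e^Tx^k$. Put

$$\theta_k=\|d^k\|_\infty,\qquad \eta_k=\max_j(-d_j^k)\ge0,\qquad \beta_k=\frac{\|d^k\|^2}{e^Td^k},\qquad T_k=\sum_{i<k}h_i,\qquad\sigma_k=\sigma_{x^k}.$$

We omit $k$ when discussing a single step. From $\bar p\le\|\hat p\|$ we get $\theta\le2\alpha/(1+\alpha)$ and $\|d\|\ge\alpha/(1+\alpha)$. Together with (2.2) and the Cauchy–Schwarz inequality, this gives

$$\theta\le\min\{2\alpha,\tfrac12\},\qquad \tfrac34\alpha\le\|d\|\le\sqrt n\,\beta,\qquad \beta\le\theta\le\|d\|\le e^Td=h\,c^Tx\le n\beta.\tag{2.3}$$

By (2.1), $c^Tx^{k+1}=(1-\beta_k)c^Tx^k$. We measure time by

$$\tau_k=\ln(c^Tx^0/c^Tx^k),\qquad \Delta_k=\tau_{k+1}-\tau_k\in[\beta_k,1].$$

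By (2.3), $\tau_k\to\infty$. Finally, the identity $1/(1-s)=1+s+s^2/(1-s)$ and (2.1) give, for $v\in K$,

$$\sigma_{k+1}(v)=\sigma_k(v)+h_kc^Tv+E_k(v),\qquad E_k(v)=\sum_j\frac{v_j}{x_j^k}\,\frac{(d_j^k)^2}{1-d_j^k}.\tag{2.4}$$

By comparison with Proposition 2.1, $E_k$ is the error of step $k$. It satisfies $0\le E_k(v)\le2\theta_k^2\sigma_k(v)$.

**3. The behavior of the iterates ($\alpha\le1/(16\sqrt n)$).** In this section we sum the errors in (2.4). For $v\in V$, let $u(v)=x^{-1}v/\sigma_x(v)$. This is a probability vector, and $u(v)^Td=hc^Tv/\sigma_x(v)\ge0$. The first lemma shows that the error is small on a group of vertices that have small scaled cost and little overlap with the remaining vertices. A maximum over the empty set is $0$.

LEMMA 3.1. *Let $V=V_0\cup V_1$ be a partition, and put*

$$\epsilon_0=\max_{v\in V_0}u(v)^Td/\theta,\qquad \epsilon_1=\max_{v\in V_0,\ v'\in V_1}u(v)^Tu(v').$$

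*Then $E(v)\le4n^2\theta^2(\epsilon_0+\epsilon_1)\,\sigma_x(v)$ for every $v\in V_0$.*

PROOF. Let $\delta=d/\theta$. Since $x(e\pm\delta)\in K$, we can write $(e\pm\delta)/2=a^\pm+b^\pm$, where $a^\pm$ are nonnegative combinations of the $u(v)$ with $v\in V_0$, and $b^\pm$ of those with $v\in V_1$. These four vectors add up to $e$, so all the coefficients add up to $n$.

Put $a=a^+-a^-$ and $b=b^+-b^-$. Then $\delta=a+b$ and

$$\|a\|^2=a^T\delta-a^Tb\le n\epsilon_0+n^2\epsilon_1/4.$$

Also $|b|\le b^++b^-\le e$, so $u(v)^Tb^2\le n\epsilon_1$ for $v\in V_0$. Therefore

$$u(v)^T\delta^2\le2\|a\|^2+2n\epsilon_1\le2n^2(\epsilon_0+\epsilon_1).$$

The result follows from $E(v)\le2\theta^2\sigma_x(v)\,u(v)^T\delta^2$. □

For $\xi\in[0,\infty]$ write $\langle\xi\rangle=\min\{\xi,1/\xi\}$.

LEMMA 3.2. *Let $\gamma>0$ and $\Gamma\ge0$. Suppose that numbers $\xi_k\in[0,\infty]$, indexed by a set of steps, satisfy $\xi_l\ge\xi_k\exp(\gamma(\tau_l-\tau_k)-\Gamma)$ for $k<l$. Then*

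$$\sum_k\Delta_k\langle\xi_k\rangle\le1+(2+\Gamma)/\gamma.$$

PROOF. For $0<y<1$, the times $\tau_k$ with $\langle\xi_k\rangle>y$ lie in an interval of length $(\Gamma-2\ln y)/\gamma$. The corresponding $\Delta_k$ add up to at most this length plus $1$. Integrate over $y$. □

The main estimate uses the following condition on a number $\omega\ge0$:

$$\sum_{i=k}^{l-1}4\theta_i\eta_i\le\tfrac12(\tau_l-\tau_k)+\omega\qquad\text{for all }k\le l.\tag{3.1}$$

PROPOSITION 3.1. *If* (3.1) *holds, then $w^k$ converges to a relative interior point $\hat w$ of the optimal face. Moreover, $\sup_k\rho(w^k,w(T_k))$ and $\rho(\hat w,w^*)$ are*

$$O\big(\alpha n^5R(1+\omega)+n\omega\big).$$

PROOF. Since $|d_j|\le d_j+2\eta$, we have $E(v)\le2\theta(hc^Tv+2\eta\sigma_x(v))$. Hence

$$\sigma_{i+1}(v)\le(1+4\theta_i\eta_i)\sigma_i(v)+2h_ic^Tv.$$

By (2.3), $h_i\le n\Delta_i\exp(\tau_i-\tau_l)/c^Tx^l$. We iterate the last display, using (3.1) and $\sum_{i<l}\Delta_i\exp((\tau_i-\tau_l)/2)\le2$. For $k\le l$ this gives

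$$\sigma_l(v)\le\exp(\omega)\left[\exp\!\Big(\frac{\tau_l-\tau_k}2\Big)\sigma_k(v)+\frac{4n\,c^Tv}{c^Tx^l}\right].\tag{3.2}$$

For $v\in V$ put

$$\kappa_k(v)=\frac{\sigma_k(v)\,c^Tx^k}{c^Tv}=\frac{e^Td}{u(v)^Td}\in[1,\infty].$$

Call $v$ *active* from the first step at which $\kappa_k(v)\le8n\exp(\omega)$ onward, and *inactive* before that step. If $v$ is inactive at step $l$, the second term on the right of (3.2) contributes at most $\sigma_l(v)/2$. If $v$ is active at step $l$, then (3.2), applied from the step of activation, gives $\kappa_l(v)\le12n\exp(2\omega)$.

Call a maximal run of steps with the same active set a *phase*. Optimal vertices are never active, so there are at most $R$ phases. Fix one, with inactive set $V_0$ and active set $V_1$. For $k\le l$ in this phase, the two preceding observations give

$$\begin{aligned}\sigma_l(v)/\sigma_k(v)&\le2\exp\big(\omega+(\tau_l-\tau_k)/2\big)&&(v\in V_0),\\ \sigma_l(v)/\sigma_k(v)&\ge\exp(\tau_l-\tau_k-2\omega)/(12n)&&(v\in V_1).\end{aligned}\tag{3.3}$$

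Define

$$\xi^0_k=\max_{v\in V_0}\frac n{\kappa_k(v)}<1,\qquad \xi^j_k=\frac{\max_{v\in V_0}u_j(v)}{\max_{v\in V_1}u_j(v)}=\frac{\max_{v\in V_0}v_j/\sigma_k(v)}{\max_{v\in V_1}v_j/\sigma_k(v)}\quad(1\le j\le n).$$

By (3.3), each of these $n+1$ sequences satisfies the hypothesis of Lemma 3.2 with $\gamma=1/2$ and $\Gamma=\ln(24n)+3\omega$. In Lemma 3.1 we have $\epsilon_0\le\langle\xi^0_k\rangle$, because $e^Td\le n\theta$. We also have $\epsilon_1\le\sum_{j\ge1}\langle\xi_k^j\rangle$, because $u_j(v)\le1$.

Since $\theta_k^2\le2\alpha\sqrt n\,\Delta_k$, the sum of $E_k(v)/\sigma_k(v)$ over the phase is therefore at most $8\alpha n^{5/2}(n+1)(5+2\Gamma)$ for each $v\in V_0$. Consequently, for every vertex $v$,

$$\sum_{k:\ v\text{ inactive}}\frac{E_k(v)}{\sigma_k(v)}=O\big(\alpha n^4R(1+\omega)\big).$$

When $v$ is active, we use instead

$$E_k(v)\le2\theta^2\sigma_k(v)=\frac{2\theta^2\kappa_k(v)}{e^Td}\,h_kc^Tv\le48\alpha n\exp(2\omega)\,h_kc^Tv.$$

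Inserting these two bounds into (2.4) yields

$$\sigma_0(v)+T_kc^Tv\le\sigma_k(v)\le\exp(D)\big(\sigma_0(v)+T_kc^Tv\big),\qquad D=O\big(\alpha n^4R(1+\omega)+\omega\big).$$

This holds on $V$ and hence on $K$. Proposition 2.1 and Lemma 2.1 give

$$\|\ln x^k-\ln x(T_k)\|\le nD,\tag{3.4}$$

which proves the bound for the iterates.

Since $c^Tx^k\to0$, (3.4) forces $T_k\to\infty$. Thus $x^k$ is bounded, and every accumulation point $\hat x$ lies in $F$, has the same support as $x^*$, and satisfies $\rho(\hat x,x^*)\le2nD$. For $v\in F$ the sequence $\sigma_k(v)$ is nondecreasing, so $\sigma_{\hat x}(v)=\lim_k\sigma_k(v)$. This determines $\hat x$. Hence $x^k$ converges, and so does $w^k$. □

THEOREM 3.1. *If $\alpha\le1/(16\sqrt n)$, then for every positive starting point both $\sup_k\rho(w^k,w(T_k))$ and $\rho(\hat w,w^*)$ are $O(\alpha n^5R)$.*

PROOF. By (2.3), $4\theta\eta\le8\alpha\sqrt n\,\beta\le\Delta/2$. So (3.1) holds with $\omega=0$. □

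OBSERVATION 3.1. No such theorem holds for affine scaling on nonhomogeneous problems, where the step is $x^+=x(e-d)$ with $d=\alpha p/\|p\|$. Consider

$$\min\{x_3+x_4\mid x_1+x_2+x_3+x_4=1,\ x_5=x_1+x_4,\ x\ge0\}.$$

The directions $(1,-1,0,0,1)$ and $(0,0,-1,1,1)$ lie in the kernel of the constraints and have zero cost. By (2.1), $\psi=1/x_1-1/x_2+1/x_5$ is constant on trajectories.

At $x=(3\delta,2\delta,1-8\delta,3\delta,6\delta)$ we have $\psi=0$ and $d_2=\frac23d_1+\frac13d_5$. By (2.1) and the two constraints, $d$ tends to a nonzero multiple of $(5,4,0,-1,2)$ as $\delta\to0$. Strict convexity of $1/(1-s)$ then gives $\psi(x^+)\to\infty$. So the trajectories through $x$ and $x^+$ have limits arbitrarily far apart in $\rho$, although the iterates from these two points have the same limit.

**4. The behavior of the iterates ($\alpha\le1/3$).** For longer steps the termwise argument for (3.1) is no longer available, and we prove (3.1) by averaging. Put

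$$q_j^k=\ln(c^Tx^k/x_j^k).$$

Sums of the $q_j$ over subsets of the variables are local potential functions of the kind used in [12, 13], and the next lemma is a variant of the estimates there.

LEMMA 4.1. *For every $S\subseteq\{1,\dots,n\}$,*

$$4\eta_k\le\sum_{j\in S}(q_j^k-q_j^{k+1})+6\sum_{j\notin S}|d_j^k|.$$

PROOF. Put $s=(d_j-\beta)/(1-\beta)$, so that $q_j^{k+1}-q_j^k=-\ln(1-s)$. The quantity $-\ln(1-s)-s$ is at most $s^2/2$ if $s\le0$, and at most $s^2/(2(1-s))$ if $s\ge0$. Since $\beta$ and $d_j$ are at most $1/2$, both bounds are at most $(d_j-\beta)^2/(1-\beta)$. Rearranging,

$$q_j^{k+1}-q_j^k\le\frac{d_j(d_j-\beta)}{\beta(1-\beta)}-\frac{(d_j-\beta)^2}{\beta}.$$

By the definition of $\beta$, we have $\sum_{j=1}^nd_j(d_j-\beta)=0$. So the first terms on the right, summed over $S$, give at most $2\sum_{j\notin S}|d_j|$. Also $(d_j-\beta)^2/\beta\ge4\max\{-d_j,0\}$. It remains to note that $\eta\le\sum_{j\in S}\max\{-d_j,0\}+\sum_{j\notin S}|d_j|$. □

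Let $q(\tau)$, $\tau\ge0$, be the piecewise linear curve with $q(\tau_k)=q^k$. Each of its components has slope at most $4\sqrt n$ in absolute value, because $|q_j^{k+1}-q_j^k|\le2|d_j-\beta|\le4\sqrt n\,\Delta_k$.

For an interval $I=[s,s+\ell)$, let $\nu(I)=(q(s+\ell)-q(s))/\ell$. Given a positive integer $b$, call $I$ *straight* if $\|\nu(I')-\nu(I)\|\le1/b$ for each of the $b$ equal parts $I'$ of $I$.

LEMMA 4.2. *There is an integer $b=O(n^6)$, depending only on $n$, such that every straight interval $I$ of length $\ell\ge b$ satisfies $\sum_{\tau_k\in I}\eta_k\le\ell/16$.*

PROOF. Write $\nu=\nu(I)$. A subinterval of $I$ consists of whole parts and at most two incomplete ones. Hence

$$|q_j(\tau')-q_j(\tau)-\nu_j(\tau'-\tau)|\le17\sqrt n\,\ell/b\qquad(\tau,\tau'\in I).\tag{4.1}$$

Let $S=\{j\mid|\nu_j|\le1/(8n)\}$ and fix $j\notin S$. We show that $|d_j|$ is small on average.

Introduce a coordinate $x_0=c^Tx$, with $q_0=\nu_0=0$. Among the numbers $\nu_0,\dots,\nu_n$ there is a gap of length at least $\gamma=1/(8n^2)$ between $\nu_0$ and $\nu_j$. Let $J$ and $J'$ be the sets of indices above and below this gap.

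At the current iterate, let $\Pi$ be the orthogonal projector onto

$$\mathcal L=\{(c^Tv/c^Tx,\ x^{-1}v)\mid Av=0\}=\{(g^Tu,u)\mid AXu=0\},\qquad g=d/e^Td.$$

Column $0$ of $\Pi$ is $(\|g\|^2,g)/(1+\|g\|^2)$, and $\|g\|\le1$. By (2.3),

$$|d_j|\le2n\Delta\,|\Pi_{j0}|\le2n\Delta\,\|\Pi_{JJ'}\|.$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the quadratic form $\|z_J\|^2$ on $\mathcal L$. There are at most $n$ of them. Put $\xi^i=\sqrt{\lambda_i/(1-\lambda_i)}\in[0,\infty]$. Since $\Pi_{JJ'}\Pi_{JJ'}^T=\Pi_{JJ}-\Pi_{JJ}^2$,

$$\|\Pi_{JJ'}\|=\max_i\sqrt{\lambda_i(1-\lambda_i)}\le\sum_i\langle\xi^i\rangle.$$

By the Courant–Fischer theorem, the $\xi^i$ are the min–max values of $\|z_J\|/\|z_{J'}\|$, regarded as a function of $v\in\ker A$. Between steps $k<l$ with times in $I$, (4.1) shows that this function is multiplied at every $v$ by at least

$$\exp\big(\gamma(\tau_l-\tau_k)-34\sqrt n\,\ell/b\big).$$

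The same is therefore true of each $\xi^i$. Lemma 3.2 now gives $\sum_{\tau_k\in I}|d_j^k|=O(n^{9/2}\ell/b)$.

Finally, sum Lemma 4.1 over $\tau_k\in I$. The first term on its right telescopes to at most $n(\ell/(8n)+8\sqrt n)$. Thus

$$4\sum_{\tau_k\in I}\eta_k\le\ell/8+O(n^{11/2}\ell/b),$$

and it suffices to take for $b$ a large constant multiple of $n^6$. □

THEOREM 4.1. *For every $\alpha\le1/3$ and every positive starting point, the iterates converge to a relative interior point $\hat w$ of the optimal face. Both $\sup_k\rho(w^k,w(T_k))$ and $\rho(\hat w,w^*)$ are at most $\alpha2^{n^{O(1)}}$.*

PROOF. We use the standard mean-square argument of quantitative differentiation. Let $H=512n^3b^3$, and let $I$ be any interval of length $b^H$. For $0\le i\le H$, divide $I$ into $b^i$ equal pieces, and let $Q_i$ be the average of $\|\nu\|^2$ over these pieces. Then $0\le Q_i\le16n^2$.

The vector $\nu$ of a piece is the mean of those of its $b$ parts. Hence $Q_{i+1}-Q_i$ is at least $b^{-3}$ times the fraction of pieces of level $i$ that are not straight. At some level $i<H$, this fraction is therefore at most $1/(32n)$.

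The pieces of that level have length $\ell\ge b$. Each straight piece contributes at most $\ell/16$ to $\sum\eta_k$. Every piece contributes at most $2\sqrt n\,\ell$, since $\eta_k\le\sqrt n\,\Delta_k$. It follows that $\sum_{\tau_k\in I}\eta_k\le b^H/8$.

Covering $[\tau_k,\tau_l)$ by such intervals and using $4\theta_i\le2$, we obtain (3.1) with $\omega=b^H=2^{n^{O(1)}}$. Now apply Proposition 3.1 if $\alpha>1/(16\sqrt n)$, and Theorem 3.1 otherwise. □

**5. A problem with distant limits.** In this section we show that, for $\alpha\le n^{-3}$, Theorem 3.1 is sharp up to a polynomial factor in $n$.

THEOREM 5.1. *There is an absolute constant $C$ such that, for every integer $r\ge C$, some problem* (P) *satisfying Assumption 2.1 has the following properties.*

(a) *It has $n\le Cr$ variables and at most $2^r+2$ vertices, and $e/n$ is feasible.*

(b) *Its optimal face is an edge, and the trajectory from $e/n$ converges to the midpoint $w^*$ of this edge.*

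(c) *For every $\alpha\le n^{-3}$, the limit of the iterates from $e/n$ satisfies $\rho(\hat w,w^*)\ge\alpha2^r/(Cn)$.*

In the example, one variable $a$ falls and rises by a constant factor about $2^r$ times, and each oscillation produces an error. We choose the multiplicities of the variables so that the error in $a$ dominates all the others. This error only rescales the iterates and shifts time, so the oscillations continue.

*The construction.* Let $G$ be a large integer constant. The constants implied by $O$ do not depend on $G$, $r$ or $\alpha$. Let $r\ge G$ and put

$$M=2^r,\qquad N=G^2r,\qquad N'=Gr,\qquad\delta=G^{-1/2},\qquad\varepsilon=M^{-2}.$$

We use nonnegative variables $z,z',a$ and $y_i,y_i'$ for $1\le i\le r$. Each of $z,z'$ occurs in $N$ copies and $a$ occurs in $N'$ copies, and the copies of a variable are constrained to be equal. Define linear forms by

$$a_0=z'+Mz,\qquad b_0=z'+M^{-1}z,\qquad a_i=a_{i-1}+M^{2^{i-1}}y_i,\qquad b_i=b_{i-1}-M^{-2^{i-1}}y_i.$$

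Let $K'$ be the cone given by the further constraints

$$y_i+y_i'=M^{2^{i-1}}b_{i-1}-M^{-2^{i-1}}a_{i-1}\quad(1\le i\le r),\qquad a=a_r.\tag{5.1}$$

Put $\phi(s)=\max\{M^s-M^{-s},0\}$. For an integer $m$, put $m_i=\operatorname{dist}(m,2^{i+1}\mathbf Z)$.

LEMMA 5.1. *The cone $K'$ is generated by vectors $v^0,\dots,v^M$, where $v^m$ has*

$$z=m_0,\qquad z'=1-m_0,\qquad y_i=\phi(m_i-2^{i-1}),\qquad y_i'=\phi(2^{i-1}-m_i),\qquad a=M^m.$$

*Moreover, $a_i(v^m)=M^{m_i}$ and $b_i(v^m)=M^{-m_i}$.*

PROOF. We add the pairs $y_i,y_i'$ one at a time, starting with the quadrant in $z,z'$. Suppose the cone built so far has generators with $(a_{i-1},b_{i-1})=(M^s,M^{-s})$ for $s=0,\dots,2^{i-1}$. At generator $s$, the right side of the $i$th constraint in (5.1) equals $\phi(2^{i-1}-s)\ge0$. Assigning this amount to $y_i'$ leaves the exponent $s$ unchanged in $(a_i,b_i)$. Assigning it to $y_i$ changes the exponent to $2^i-s$.

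These extensions generate the new cone: given a point of it, represent its old variables by the old generators and split every coefficient in the ratio $y_i:y_i'$. The formulas follow from $m_{i-1}=\min\{m_i,2^i-m_i\}$. □

The sum of the generators is positive. Take the objective $b_r-M^{-2M}a$, so that

$$c^Tv^m=M^{-m}-M^{m-2M}.$$

This is nonnegative and vanishes only for $m=M$.

Let $n'$ be the number of nonzero components of $v^M$, copies included. We obtain $K$ from $K'$ by adding $n'$ nonnegative variables that are equal to each other, have zero cost and occur in no other constraint. Then $N\le n\le5N$, and $F$ is generated by $v^M$ and the added ray.

Let $x^0$ have the added variables equal to $1$, and let its part in $K'$ minimize $a+c^Tx-\sum_j\ln x_j$. The minimizer exists because $a+c^Tx>0$ on $K'\setminus\{0\}$, and it satisfies

$$\sigma_0(v)=a(v)+c^Tv\qquad(v\in K').$$

Dividing each variable by its value at $x^0$ produces a problem (P) with starting point $e/n$. The iterates and the trajectory commute with this scaling, and $\rho$ is unchanged by it. We therefore keep the unscaled variables. By (2.1), the added variables never move.

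Assume $\alpha\le n^{-3}$. Let $d_a$ be the common component of $d$ at the copies of $a$, and define

$$\lambda_0=1,\qquad\lambda_{k+1}=\lambda_k+\frac{N'd_a^2}{(1-d_a)\,a(x^k)},\qquad U_k=1+T_k.$$

Let $E_k'$ be the sum defining $E_k$ in (2.4), with the copies of $a$ omitted. Then

$$\sigma_k(v^m)=\lambda_kM^m+U_kc^Tv^m+\sum_{i<k}E_i'(v^m).\tag{5.2}$$

At step $k$, define $t$, $s_m$ and $Y$ by

$$U/\lambda=M^{2t},\qquad s_m=\lambda M^m+UM^{-m}=\sqrt{\lambda U}\,(M^{m-t}+M^{t-m}),\qquad Y=\lambda\,a(x^k).$$

Call step $k$ *regular* if $0\le t\le M-1$ and

$$\sum_{i<k}E_i'(v^m)\le\delta s_m\qquad(0\le m\le M).\tag{5.3}$$

Step $0$ is regular. At a regular step, (5.2) gives $\sigma_k(v^m)=(1+O(\delta))s_m$.

LEMMA 5.2. *The following hold at a regular step.*

(a) *$N/4\le Y\le3N$. If $\mu$ is an integer nearest to $t$ and $\zeta=M^{2(t-\mu)}\ge2$, then*

$$Y=\Big(1+\frac1{1+\zeta}+O(\delta)\Big)N.$$

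(b) *$h/U\le3\theta$ and $\theta^2\le2\alpha n\,h/U$. The step increases $\ln(U/\lambda)$ by an amount in $[h/(2U),\,h/U]\subseteq[\alpha/(3n),\,6\alpha]$.*

PROOF. (a) Write the part of $x^k$ in $K'$ as $\sum_m\xi_mv^m$ with $\xi_m\ge0$, and call $\xi_ms_m$ the *weight* of $m$. Since $\sum_m\xi_m\sigma_k(v^m)=2N+N'+2r$, the total weight is $(2+O(\delta))N$.

We have $z(x^k)=\sum_{m\text{ odd}}\xi_m$, and $N/z(x^k)\le\sigma_k(v^m)$ for every odd $m$. Hence

$$\Big(\sum_{m\text{ odd}}\xi_m\Big)\min_{m\text{ odd}}s_m\ge(1-O(\delta))N.$$

Using $z'$, the same holds for even indices. Comparison with the total weight shows that each parity class has weight $(1+O(\delta))N$. It also shows that the indices whose $s_m$ is at least $3/2$ times the minimum in their class have total weight $O(\delta N)$.

Now

$$Y=\sum_m\frac{\xi_ms_m}{1+M^{2(t-m)}}.$$

Every other index in the class of $\mu$ has $s_m\ge Ms_\mu/2$. So this class contributes $(1/(1+\zeta)+O(\delta))N$ to $Y$. If $\zeta\ge2$, then every $m<\mu$ has $s_m/s_{\mu+1}\ge\zeta/(1+1/M)\ge3/2$. In that case the other class has all but $O(\delta N)$ of its weight on $m>\mu$, and it contributes $(1+O(\delta))N$. If $\zeta<2$, the class of $\mu$ alone gives $Y\ge N/4$. Finally, $Y$ is at most the total weight.

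(b) By (2.1), $hc^Tv^0\le\theta\sigma_k(v^0)\le2(1+\delta)\theta U$. This gives $h/U\le3\theta\le6\alpha$. By (5.2), $Uc^Tx^k\le\sigma_k(x^k)=n$. Hence (2.3) gives $\|d\|\le nh/U$, and therefore $h/U\ge3\alpha/(4n)$ and $\theta^2\le2\alpha nh/U$.

The step multiplies $U$ by $1+h/U$. It multiplies $\lambda$ by a number between $1$ and $1+2N'\theta^2/Y\le1+2\alpha nh/U$. Since $\alpha\le n^{-3}$, the last assertion follows. □

The next lemma is the main step. Fix $1\le m\le M$. For $0\le i\le r$, let $I_i=(g_i,g_i+2^i]$ be the interval containing $m$ with $g_i\in2^i\mathbf Z$. Thus $0=g_r\le\dots\le g_0=m-1$.

LEMMA 5.3. *Suppose that step $k$ is regular, that $t<m$, and that $|t-g_i|\ge1$ for all $i$. Then*

$$E_k'(v^m)\le O(1/G)\,(\lambda_{k+1}-\lambda_k)M^m+O(\varepsilon\theta^2)\,s_m.$$

PROOF. Let $\mu_i$ be the midpoint of $I_i$. There is a $j\ge1$ with $g_j<t<g_{j-1}=\mu_j$. For $j\le i\le r$ we then have $t\in I_i$ and $|t-\mu_i|\ge1$. Call such an $i$ *left* if $t<\mu_i$, and *right* otherwise. The index $j$ is left, and $m>\mu_j$.

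Let $\pi_i$ fold the real line onto the closure of $I_i$ by reflections in the multiples of $2^i$. By Lemma 5.1, one of $y_i,y_i'$ has the value $\phi(\pi_i(q)-\mu_i)$ at every generator $v^q$. Call it the *rising* variable of level $i$. The other has the value $\phi(\mu_i-\pi_i(q))$. Let $\tilde y_i$ be $M^{\mu_i}$ times the rising variable, and let $Y_i=\lambda\tilde y_i(x^k)$. In this proof, $d_i$ denotes the component of $d$ at the rising variable. We derive two pairs of relations among these numbers.

For the first pair, note that a multiple $f_i$ of $a_i$ or $b_i$ satisfies $f_i(v^q)=M^{\pi_i(q)}$ for all $q$, and that $f_r=a$. If $i>j$ is left, then $f_i-f_{i-1}=\tilde y_i$. If $i$ is right, a check of the cases $\pi_i(q)\ge\mu_i$ and $\pi_i(q)<\mu_i$ shows that both $|f_i-f_{i-1}|$ and $|f_i-\tilde y_i|$ are bounded at $v^q$ by

$$M^{2\mu_i-\pi_i(q)}\le\varepsilon s_{\pi_i(q)}/\lambda\le\varepsilon s_q/\lambda.$$

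Here we used $\mu_i\le t-1$ and $|\pi_i(q)-t|\le|q-t|$. So, for each right $l$, the linear form

$$a-\tilde y_l-\sum_{i>l,\ i\text{ left}}\tilde y_i$$

is $O(r\varepsilon)\sigma_k(v)/\lambda$ at every $v\in K$. Applying this to $x^k$ and to $x^k(e\pm d/\theta)$, we get

$$Y=Y_l+\sum_{i>l,\ i\text{ left}}Y_i+O(rn\varepsilon),\qquad Yd_a=Y_ld_l+\sum_{i>l,\ i\text{ left}}Y_id_i+O(rn\varepsilon\theta).\tag{5.4}$$

For the second pair, let $i$ be left and choose an integer $q\in I_i$ with $q>\mu_i$. For $i=j$ choose $q=m$. Put $q'=2\mu_i-q$. Then $|q'-t|\le q-t-2$, so

$$\sigma_k(v^{q'})=O(\varepsilon\lambda M^q).$$

The variables $z,z'$ and those of levels below $i$ have equal values at $v^q$ and $v^{q'}$. The nonrising variables of levels $l\ge i$ are no larger at $v^q$ than at $v^{q'}$. The rising variables of left levels $l>i$ vanish at $v^q$. Together, all these variables contribute only $O(\varepsilon\lambda M^q)$ to $\sigma_k(v^q)$.

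There remain the copies of $a$ and the rising variables of level $i$ and of the right levels $l>i$. For these levels,

$$\chi_l=\tilde y_l(v^q)/M^q=1-M^{-2(q-\mu_l)}\in[\tfrac12,1].$$

Since $q\ge t+1$, we have $\sigma_k(v^q)=(1+O(\delta))\lambda M^q$. By (2.1) and Lemma 5.2(b),

$$\big((x^k)^{-1}v^q\big)^Td=hc^Tv^q\le3\theta UM^{-q}\le3\varepsilon\theta\lambda M^q.$$

Dividing these two relations by $\lambda M^q$ gives

$$\begin{aligned}\frac{N'}Y+\sum_{l>i,\ l\text{ right}}\frac{\chi_l}{Y_l}+\frac{\chi_i}{Y_i}&=1+O(\delta),\\ \frac{N'd_a}Y+\sum_{l>i,\ l\text{ right}}\frac{\chi_ld_l}{Y_l}+\frac{\chi_id_i}{Y_i}&=O(\varepsilon\theta).\end{aligned}\tag{5.5}$$

We now solve (5.4) and (5.5) approximately. Note that $rn\varepsilon\le1$ and $Y\ge N/4$. By downward induction from level $r$, the first relations in (5.4) and (5.5) give

$$Y_l\ge Y/2\quad(l\text{ right}),\qquad Y_i\le2\quad(i\text{ left}).$$

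Let $D$ be the largest of $|d_a|$ and the $|d_l|$ with $l$ right. The second relation in (5.5) gives $|d_i|/Y_i=O(D/G+\varepsilon\theta)$ for left $i$. The second relation in (5.4) then gives $|d_l|\le2|d_a|+O(D/G+r\varepsilon\theta)$ for right $l$. Hence $D=O(|d_a|+r\varepsilon\theta)$.

Taking $i=j$ and $q=m$, we conclude that

$$\frac{E_k'(v^m)}{\lambda M^m}\le2\sum_{l\text{ right}}\frac{d_l^2}{Y_l}+\frac{2d_j^2}{Y_j}+O(\varepsilon\theta^2)=O\Big(\frac{d_a^2}{G^2}+\varepsilon\theta^2\Big).$$

On the other hand, $Y\le3N$ gives, at every regular step,

$$\frac{\lambda_{k+1}-\lambda_k}{\lambda_k}\ge\frac{2d_a^2}{9G}.\tag{5.6}$$

The lemma follows. □

LEMMA 5.4. *The number $t$ increases and eventually exceeds $M-1$, and all steps before this happens are regular.*

PROOF. Suppose that steps $0,\dots,k-1$ are regular. By Lemma 5.2(b), it is enough to prove (5.3) at step $k$. Fix $m$. The number $s_m$ is nondecreasing from step to step, and below it denotes the value at step $k$. We divide the earlier steps into three groups.

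If $t\ge m$ at a step, then $E'(v^m)\le2\theta^2\sigma_x(v^m)=O(\alpha nhM^{-m})$ by Lemma 5.2(b). These steps contribute $O(\alpha n)s_m$. For $m=0$ there are no others.

Next consider the steps with $t<m$ at which $t$ is within distance $1$ of some $g_i$. During these steps, $\ln(U/\lambda)$ increases by $O(r\ln M)=O(r^2)$ in total. By Lemma 5.2(b), they have $\sum\theta^2=O(\alpha nr^2)$, so they contribute $O(\alpha nr^2)s_m$.

Lemma 5.3 applies to the remaining steps, which have $\sum\theta^2=O(\alpha nM\ln M)$. They contribute at most $O(1/G)\lambda_kM^m+O(\alpha n)s_m$.

Since $\alpha nr^2\le r^2/n^2\le G^{-4}$, the total is $O(1/G)s_m$. For large $G$ this is at most $\delta s_m$. □

PROOF OF THEOREM 5.1. Fix $G$ sufficiently large. Statement (a) is clear from the construction.

For an integer $0\le\mu\le M-2$, let $k$ and $l$ be the first steps at which $M^{2(t-\mu)}$ is at least $2$ and at least $10$, respectively. By Lemma 5.2(b), its values at these steps are at most $3$ and $11$, and $l-k\le6n/\alpha$. By Lemma 5.2(a) and the monotonicity of $\lambda$,

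$$\frac{a(x^l)}{a(x^k)}\le\frac{12/11+O(\delta)}{5/4-O(\delta)}\le\frac9{10}.$$

So $\sum|d_a|\ge1/10$ over the steps $k,\dots,l-1$. The Cauchy–Schwarz inequality gives $\sum d_a^2\ge\alpha/(600n)$ over the same steps. By (5.6), $\ln\lambda$ increases during them by at least $\alpha/(5400Gn)$. These $M-1$ blocks of steps are disjoint. Hence $\lambda_\infty=\lim_k\lambda_k$ satisfies

$$\ln\lambda_\infty\ge\frac{\alpha(M-1)}{5400\,Gn}.$$

Both homogeneous limits $x^*$ and $\hat x$ have the added variables equal to $1$. Their parts in $K'$ are multiples $\xi^*v^M$ and $\hat\xi v^M$. Proposition 2.1 and (5.2) give

$$n'/\xi^*=\sigma_0(v^M)=M^M,\qquad n'/\hat\xi=\lim_k\sigma_k(v^M)\ge\lambda_\infty M^M.$$

Thus $\rho(\hat w,w^*)=\ln(\xi^*/\hat\xi)\ge\ln\lambda_\infty$, which proves (c). After the scaling by $x^0$, the two parts of $x^*$ have component sums $\sigma_0(\xi^*v^M)=n'$ and $n'$. This proves (b). □

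COROLLARY 5.1. *For all sufficiently large $n$,*

$$\begin{aligned}\alpha2^{\Omega(n)}&\le\mathcal E(n,\alpha)\le\alpha2^{O(n)}&&\text{if }0<\alpha\le n^{-3},\\ \alpha2^{\Omega(n^{1/7})}&\le\mathcal E(n,\alpha)\le\alpha2^{n^{O(1)}}&&\text{if }0<\alpha\le1/3.\end{aligned}$$

PROOF. The upper bounds follow from Theorems 3.1 and 4.1, and the first lower bound follows from Theorem 5.1.

For the second lower bound, take a problem from Theorem 5.1 with $n_1$ variables, and replace every variable by $n_1^6$ equal copies. The vector $\hat p/\|\hat p\|$ is then replicated and divided by $n_1^3$. So a step of radius $\alpha$ for the new problem is a step of radius $\alpha n_1^{-3}$ for the old one. The trajectory and $\rho$ are unaffected. The new problem has $n_1^7\le(Cr)^7$ variables and satisfies $\rho(\hat w,w^*)\ge\alpha2^r/(Cn_1^4)$. Take $r=\lfloor n^{1/7}/C\rfloor$. □

In these examples the endpoints of the optimal edge have disjoint supports. A point of the edge at distance $\rho$ from the midpoint therefore has a barycentric coordinate smaller than $\exp(-\rho)$. So, for fixed $\alpha$, the algorithm ends within Euclidean distance $\exp(-2^{\Omega(n^{1/7})})$ of a vertex, while the trajectory ends at the midpoint.

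The examples use repeated variables and coefficients with exponentially many digits in $r$. For fixed $\alpha$, we have not determined the best power of $n$ in the exponent of Corollary 5.1.
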